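# How far can a collection of graphs be contracted without losing a motif?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time series of graphs can be modeled as a sequence of mixtures of $r$ recurring motifs, and its vertices are often contracted before the model is fitted. We ask how many super-vertices are needed to keep $r$ linearly independent motifs linearly independent, so that the mixing weights remain identifiable. The worst-case answer is exactly $r+1$ for directed graphs. For undirected graphs it is exactly $r$, except that three motifs may need four vertices. A greedy procedure meets these bounds, and a contraction of the same size can preserve cut distances up to a factor depending only on $r$. For interactions among $d$ actors with distinct roles, the answer has order $r+d\sqrt r$. It equals $r+d-1$ once $r$ exceeds an absolute constant times $d^2$, and this threshold has the right order.

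*Keywords:* Identifiability, Network Analysis, Non-negative Matrix Factorization, Vertex Contraction

## 1. Introduction

To turn records of interactions into graphs, an analyst must decide what counts as a vertex. Neurons may be grouped by region, and political actors by country. Lee et al. (2014) cluster the resulting graphs by a non-negative factorization whose inner dimension $r$ is the number of recurring motifs. They assume that $r$ is also the rank of the mean data matrix, and they leave the choice of vertex contraction open. Contraction preserves their Poisson model, but it can destroy their rank assumption.

**Example 1.** Three nurses hand over patients in the order $1\to2\to3\to1$ on some days and in the reverse order on others. If any two nurses are merged, the two motifs become identical. Thus two directed motifs can need three vertices. □

**Example 2.** Four nurses work in pairs according to one of the rosters $12|34$, $13|24$ and $14|23$. Merging nurses 1 and 2 makes the last two rosters identical, and every other merge has a similar effect. Thus three undirected motifs can need four vertices. □

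Our question is how many super-vertices suffice for *every* family of $r$ linearly independent motifs, however large the original network.

The closest earlier work concerns identifiability of mixtures. Allman, Matias and Rhodes (2009), in proving their Theorem 9, show that linearly independent multivariate distributions remain independent on some finite product grid. Kasahara and Shimotsu (2014) use rank-preserving partitions to identify the number of components (cf. Kwon and Mbakop, 2021). In those settings each coordinate has its own partition, whereas a vertex contraction applies one partition to senders and receivers alike. The standard argument, which selects a nonzero minor and isolates the vertices it involves, gives $2r-1$ super-vertices for graphs and $d(r-1)+1$ for $d$-way interactions. We know of no better bound in the literature. We replace these by the optimal values $r+1$ and, for large $r$, $r+d-1$. In particular, the cost of the interaction order is eventually additive.

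These results are analogues for graph quotients of the theorem of Bondy (1972) that $r$ distinct sets can be told apart by $r-1$ elements. Quotients have also been studied for spectral approximation of a single graph (Loukas, 2019) and for graph limits (Levin and Chandrasekaran, 2025).

Section 2 gives background and Section 3 describes the model. Section 4 states our results, and Section 5 tabulates some values. The proofs are in the appendices.

## 2. Background Materials

First, we recall contraction. A *partition matrix* is an $m\times n$ zero-one matrix $J$ with exactly one 1 in each column and no zero row. It contracts an array $M\in(\mathbb R^n)^{\otimes d}$ to $J^{\otimes d}M$. For graphs $d=2$, and the result is $JMJ^\top$. Loops are retained.

To *merge* a vertex set $C$ is to contract it to one vertex and leave the other vertices alone. Let $K_C$ be the kernel of this operation on arrays. For a pair $f=\{i,j\}$ with $i<j$, put $\alpha_f=e_i-e_j$, and let $R_C=\operatorname{span}\{\alpha_f:f\subset C\}$. We write $K_{ij}$ for $K_{\{i,j\}}$, and similarly for triples. The partition matrix of the merge has kernel $R_C$, which gives the following fact.

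> **(K)** If a basis of $\mathbb R^n$ includes a basis of $R_C$, then $K_C$ is spanned by the basis tensors having at least one factor from that basis of $R_C$.

Also, $K_C\subset K_{C'}$ when $C\subset C'$. Any contraction maps $K_C$ into $K_{\bar C}$, where $\bar C$ is the image of $C$.

Next, $v_1\wedge\dots\wedge v_d$ denotes $\sum_\sigma\operatorname{sgn}(\sigma)\,v_{\sigma(1)}\otimes\dots\otimes v_{\sigma(d)}$. It is nonzero exactly when the $v_k$ are independent. In that case it lies in $K_f$ exactly when $\alpha_f\in\operatorname{span}(v_1,\dots,v_d)$.

Lastly, the *cut norm* of a matrix is $\|M\|_\square=\max_{S,S'}|\mathbf 1_S^\top M\mathbf 1_{S'}|$, where $S,S'$ range over vertex sets (cf. Frieze and Kannan, 1999). Contraction cannot increase it.

## 3. Multiple graphs under a common contraction

A *motif* is a non-negative array whose entries sum to one. In the model of Lee et al. (2014), the graphs $G(1),\dots,G(T)$ have independent Poisson entries, with
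$$\mathbf E\,G(t)=\lambda_t\sum_{k=1}^rH_{kt}W_k .$$
Here $\lambda_t>0$, the $W_k$ are $n\times n$ motifs, and the columns of $H$ are probability vectors. We call the motifs *undirected* if they are symmetric. The contracted graphs follow the same model, with the same $H$ and with motifs $JW_kJ^\top$.

Call a contraction *faithful* if the contracted motifs are linearly independent. Suppose that the columns of $H$ include the standard basis, as in a clustering problem. After a faithful contraction, the normalized mean graphs have as convex hull a simplex with $r$ vertices, and the columns of $H$ are their barycentric coordinates. After an unfaithful one, the mean data matrix has rank less than $r$, and some distinct mixing vectors give the same distribution.

We make three observations, valid for every $d$. *First*, for independent motifs, the space
$$L=\operatorname{span}\{W_k-W_l\}$$
has dimension $r-1$. Since contraction preserves total weight, it is faithful exactly when it is injective on $L$.

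*Second*, every $(r-1)$-dimensional space of arrays with total weight zero arises in this way. Take $W_1$ uniform, and obtain the other motifs by adding small multiples of a basis.

*Third*, for any subspace $L$, call a pair $f$ *bad* if $L\cap K_f\ne0$, and call $L$ *terminal* if every pair is bad. Every proper contraction factors through the merge of a pair. Hence a family with terminal $L$ has no faithful proper contraction. Conversely, if we keep merging pairs that are not currently bad, in any order, we reach a terminal family. We call this *greedy contraction* (Appendix E).

## 4. Main results

### 4.1 Overview

Sections 4.2–4.4 treat graphs, and Section 4.5 treats general $d$. We assume the following throughout.

**Condition 1.** The motifs $W_1,\dots,W_r$ are linearly independent, and $r\ge2$. □

One construction supplies most of our lower bounds.

**Example 3** (Continued from Example 1). Let $S$ be a set of $r+d-1$ vertices. Fix independent $v_1,\dots,v_{d-1}\in R_S$, and put
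$$L=\{v_1\wedge\dots\wedge v_{d-1}\wedge v:\ v\in R_S\}.$$
Then $\dim L=r-1$. For each pair $f\subset S$, some $d$-dimensional subspace of $R_S$ contains $v_1,\dots,v_{d-1}$ and $\alpha_f$, so $f$ is bad. As $L$ is supported on $S^d$, a contraction is faithful exactly when it separates all vertices of $S$. □

### 4.2 On the Number of Bad Pairs

**Theorem 4.1.** *Let $d=2$.*

(a) *At most $\binom{r+1}2$ pairs are bad, whatever the value of $n$.*

(b) *Let $r+1\le m\le n$. Repeatedly merge a uniformly random pair of current vertices until $m$ remain. The resulting contraction is faithful with probability at least*
$$\prod_{j=1}^r\frac{(m-j)(n+j)}{(m+j)(n-j)}\ \ge\ 1-\frac{r(r+1)}m. \tag{1}$$

*Example 3 attains the bound in* (a) *and the product in* (1).

The random procedure is the jump chain of the coalescent of Kingman (1982). It uses no knowledge of the motifs, and (1) gives its exact worst-case success probability.

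### 4.3 The Exact Number of Super-Vertices

**Theorem 4.2.** *Let $d=2$. Greedy contraction ends with at most $r+1$ vertices. For undirected motifs it ends with at most $r$ vertices, with one exception: $r=3$, four vertices remain, and the contracted space $L$ is spanned by the differences of the three perfect matchings on those vertices.*

*For every $r$, some directed family needs $r+1$ vertices in any faithful contraction, and some undirected family needs $r$.*

**Example 4** (Continued from Example 2). View a symmetric matrix as a quadratic form. The differences of the rosters are proportional to the three terms of the identity
$$(x_1-x_2)(x_3-x_4)-(x_1-x_3)(x_2-x_4)+(x_1-x_4)(x_2-x_3)=0 .$$
By Theorem 4.2, this identity is the only obstruction to contracting $r$ undirected motifs to $r$ vertices. □

The upper bounds also hold when records carry an action type, so that each motif is a stack of matrices. Choose a nonzero element of $L\cap K_f$ for each bad pair $f$. A generic linear combination of the layers keeps all these elements nonzero and does not increase $\dim L$. This reduces the problem to one layer.

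### 4.4 A Stability Guarantee

Linear independence alone would allow the contracted motifs to be arbitrarily close. Avoiding this requires no extra vertices. Let $m_r=r+1$ in the directed case. In the undirected case let $m_r=r$, except that $m_3=4$.

**Theorem 4.3.** *There is a constant $c_r>0$, depending only on $r$, such that every family of $r$ motifs has a contraction $J$ to at most $m_r$ vertices with*
$$c_r\|M\|_\square\le\|JMJ^\top\|_\square\le\|M\|_\square\qquad\text{for all }M\in L.$$

For an application, suppose that each graph follows a single motif, and that distinct motifs have cut distance at least $\gamma$. Condition on the record counts, and suppose each is at least $N$. By Hoeffding's inequality, with probability at least
$$1-2T\,4^{m_r}\exp(-Nc_r^2\gamma^2/8),$$
every normalized contracted graph is at cut distance less than $c_r\gamma/4$ from its mean. Thresholding pairwise distances at $c_r\gamma/2$ then recovers the clusters exactly. This guarantee is free of $n$. It is an oracle guarantee, since $J$ depends on the motifs.

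### 4.5 Interactions among $d$ Actors

Now let each record be an ordered $d$-tuple of actors. Let $m(r,d)$ be the least $m$ such that every family satisfying Condition 1 has a faithful contraction to at most $m$ vertices.

**Theorem 4.4.** *There are absolute constants $C_0,C_1$ such that, for all $r\ge2$ and $d\ge1$,*
$$\max\{r+d-1,\ \tfrac12d\sqrt r\}\le m(r,d)\le C_1(r+d\sqrt r),$$
*and*
$$m(r,d)=r+d-1\qquad\text{whenever }r\ge C_0d^2 .$$
*Greedy contraction achieves both upper bounds.*

When $16\le r\le d^2/16$, we have $\frac12d\sqrt r\ge r+d$. The threshold $C_0d^2$ is therefore optimal up to its constant.

## 5. Numerical Results

The table evaluates our formulas for graphs; no simulation is involved. The last three columns give the limit of the product in (1) as $n\to\infty$, which is a lower bound for every $n$.

| $r$ | $2r-1$ | Optimal, directed | Optimal, undirected | $m=10$ | $m=50$ | $m=100$ |
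|---|---|---|---|---|---|---|
| 2 | 3 | 3 | 2 | 0.545 | 0.887 | 0.942 |
| 3 | 5 | 4 | 4 | 0.294 | 0.786 | 0.887 |
| 5 | 9 | 6 | 5 | 0.042 | 0.548 | 0.741 |

## 6. Conclusion

We have found how many super-vertices are needed to retain $r$ independent motifs, exactly for graphs and, when $r\ge C_0d^2$, for $d$-way interactions. Faithfulness identifies the factorization among those in which each motif occurs in pure form. We do not claim that it preserves uniqueness among all non-negative factorizations. We also leave open the best value of $c_r$, which our compactness argument does not estimate, and the exact answer for symmetric arrays of order $d\ge3$.

## Appendix A. Proof of Theorem 4.1

In the appendices, $L$ may be any subspace of arrays, and $s=\dim L$. For a family of motifs, $s=r-1$. The first lemma holds for every $d$.

**Lemma A.1.** *Let $U$ be a space of arrays of dimension $t$. If $R_{C_1}+\dots+R_{C_l}$ is a direct sum and $U\cap K_{C_a}\ne0$ for each $a$, then $l\le td$.*

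*Proof.* Take a basis of $\mathbb R^n$ that includes a basis of each $R_{C_a}$. Choose $t$ basis tensors whose coefficients determine the elements of $U$. A nonzero element of $U\cap K_{C_a}$ has a nonzero coefficient on one of them. By (K), that tensor has a factor from the basis of $R_{C_a}$. There are only $td$ factors in all. ∎

Now let $d=2$. We use two elementary facts. A simple graph whose forests have at most $t$ edges has at most $\binom{t+1}2$ edges. Also, for fixed $a+b$, convexity shows that $\binom a2+\binom b2$ is largest when $a$ and $b$ are farthest apart.

**Lemma A.2.** *Let $f$ be a pair, let $t=\dim(L\cap K_f)$, and let $L'$ be the image of $L$ after merging $f$. Call a pair of contracted vertices* lost *if it is the image of a bad pair of $L$ but is not bad for $L'$. Then at most $\binom{t+1}2$ pairs are lost.*

*Proof.* Take a forest of $l$ lost pairs, with bad preimages $g_1,\dots,g_l$. Choose $0\ne q_a\in L\cap K_{g_a}$. The image of $q_a$ lies in $L'\cap K_{\bar g_a}=0$, so $q_a\in K_f$.

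The vectors $\alpha_f,\alpha_{g_1},\dots,\alpha_{g_l}$ are independent. By (K),
$$q_a\in\operatorname{span}(\alpha_f\otimes\alpha_{g_a},\ \alpha_{g_a}\otimes\alpha_f).$$
Hence the $q_a$ are independent, and $l\le t$. ∎

*Proof of Theorem 4.1.* We show by induction on $s$ that at most $\binom{s+2}2$ pairs are bad. The case $s=0$ is trivial. If $s=1$, Lemma A.1 shows that a forest of bad pairs has at most two edges, so at most three pairs are bad.

Let $s\ge2$, and suppose the bound fails. Take a graph formed by exactly $\binom{s+2}2+1$ bad pairs, with no isolated vertices. It has at least $s+3$ vertices, so its average degree is at most
$$\frac{(s+2)(s+1)+2}{s+3}=s+\frac4{s+3}<s+1 .$$
Choose a vertex $v$ of degree at most $s$, and merge an edge $f$ at $v$. Put $t=\dim(L\cap K_f)$, so that $1\le t\le s$. The edges that avoid $v$ have distinct images, and each image is lost or is bad for $L'$. By Lemma A.2 and induction,
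$$\binom{s+2}2+1-s\le\binom{t+1}2+\binom{s-t+2}2\le1+\binom{s+1}2 .$$
The left side equals $2+\binom{s+1}2$, a contradiction. This proves (a).

Suppose the random contraction is still faithful when $k$ vertices remain. By (a), the next merge fails with probability at most $\binom{r+1}2/\binom k2$, with equality in Example 3. The success probability is therefore at least
$$\prod_{k=m+1}^n\frac{(k-r-1)(k+r)}{k(k-1)},$$
which telescopes to the product in (1). That product is at least $1-\sum_{j\le r}2j/m$. ∎

## Appendix B. Proof of Theorem 4.2

If $L$ is terminal on $n$ vertices, then $\binom n2\le\binom{s+2}2$. Thus $n\le s+2=r+1$, and Example 3 shows that this is sharp. For the undirected lower bound, take as motifs the $r$ edges of a star. A faithful contraction must separate its leaves.

It remains to classify terminal spaces of symmetric matrices with $s=n-2\ge1$. Identify vectors with linear forms, and symmetric matrices with quadratic forms. A form lies in $K_f$ exactly when $\alpha_f$ divides it. In particular, a one-dimensional space has at most two bad pairs, which excludes $n=3$. For each pair $f$, choose $0\ne q_f=\alpha_f\ell_f\in L$.

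**The case $n=4$.** If $L\subset K_f$, then $L=\alpha_fU$ for a two-dimensional space $U$ of linear forms. This space must contain the five other $\alpha_g$, which is impossible because they span three dimensions. So $\dim(L\cap K_f)=1$.

After merging $f$, one dimension remains on three vertices, so some pair is lost. For every preimage $g$ of that pair, $q_g\in K_f$, and so $\alpha_g$ divides $q_f$. There can therefore be only one preimage, which must be the complement of $f$. Thus $L$ is the space in Example 4.

**The case $n\ge5$.** We show that no such space exists. Take a counterexample with $n\ge5$ minimal.

*Step 1: $L\not\subset K_C$ for every triple $C$.* Suppose otherwise. For $v\notin C$ and $i\in C$, the form $q_{vi}$ vanishes on the subspace where the coordinates in $C$ agree. Hence $\ell_{vi}\in R_C$. Put $B_v=\operatorname{span}\{\ell_{vi}:i\in C\}$, which has dimension 1 or 2.

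The image of $L$ under $q\mapsto(\partial q/\partial x_v)_{v\notin C}$ contains $\bigoplus_vB_v$. If every $B_v$ has dimension 2, then $s\ge2(n-3)>n-2$. If some $B_v=\mathbb R\ell$, then $L$ contains the two-dimensional space $\ell R_C$, which lies in the kernel of this map. Then $s\ge(n-3)+2$. Both cases contradict $s=n-2$.

*Step 2: $\dim(L\cap K_f)=1$ for every pair $f$.* Call this dimension $t$. By Step 1, $t\le s-1$. After merging $f$, all $\binom{s+1}2$ pairs are lost or bad. If $t\ge2$, then
$$\binom{s+1}2\le\binom{t+1}2+\binom{s-t+2}2\le3+\binom s2 .$$
This forces $s=3$ and $t=2$. But then at most three of the six pairs are lost and at most two are bad, a contradiction.

*Step 3: $n\notin\{6,7\}$.* If $n\ge6$, minimality implies that merging any $f$ loses a pair. So $q_g$ is proportional to $q_f$ for some $g\ne f$. A quadratic form has at most two linear factors, so this relation matches the pairs perfectly. Hence $\binom n2$ is even, which excludes 6 and 7.

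*Step 4: $\dim(L\cap K_C)\le2$ for every triple $C$.* Call this dimension $\tau$, and suppose $\tau\ge3$. By Step 1, $\tau\le s-1$, so $s\ge4$. Merge $C$ in two stages. The kernels have dimensions 1 and $\tau-1$, and $s$ vertices remain. Applying Lemma A.2 at each stage gives
$$\binom s2\le1+\binom\tau2+\binom{s-\tau+2}2\le4+\binom{s-1}2 .$$
Thus $s\in\{4,5\}$, contradicting Step 3.

*Step 5: a common formula for the $q_f$.* Let $\Lambda_{ij}$ be the space of pairs $(\lambda,\ell)$, consisting of a scalar and a linear form, such that
$$(x_i-x_j)\bigl(\lambda(x_i+x_j)+\ell\bigr)\in L .$$
By Step 2 it has dimension two, so we regard it as a projective line. It contains $P_{ij}=(1,-x_i-x_j)$.

By Step 4, each triple $i,j,k$ satisfies a nontrivial relation
$$(x_i-x_j)a+(x_j-x_k)b+(x_k-x_i)c=0,$$
where $a,b,c$ are linear forms and all three terms lie in $L$. Then $a-c=\lambda(x_j-x_k)$ and $b-c=\lambda(x_j-x_i)$ for a scalar $\lambda$. With $\ell=c-\lambda(x_i+x_k)$, the nonzero vector $(\lambda,\ell)$ lies in $\Lambda_{ij}\cap\Lambda_{jk}\cap\Lambda_{ik}$.

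For fixed $i$, the lines $\Lambda_{ij}$ therefore meet pairwise, so they are coplanar or concurrent. They contain the $n-1\ge4$ independent vectors $P_{ij}$, so they are not coplanar. Let $z_i$ be their unique common point.

The same independence shows that $\Lambda_{ik}=\Lambda_{ij}$ for at most one $k\notin\{i,j\}$, and likewise for $\Lambda_{jk}$. Since $n\ge5$, we can choose $k$ with both lines different from $\Lambda_{ij}$. The common point for the triple $i,j,k$ then equals both $z_i$ and $z_j$. Hence one vector $(\lambda,\ell)\ne0$ lies in every $\Lambda_{ij}$.

*Step 6: the contradiction.* Put $p_i=\lambda x_i^2+\ell x_i$. All differences $p_i-p_j$ lie in $L$. Since $s=n-2$, there is $w\ne0$ with $\sum_iw_i=0$ and
$$\lambda\sum_iw_ix_i^2=-\ell\sum_iw_ix_i .$$
Here $\lambda\ne0$, since otherwise $\ell=0$ too. The right side has rank at most two. So, after relabeling, $w$ is proportional to $e_1-e_2$ and $\ell=-\lambda(x_1+x_2)$.

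Thus $L$ contains the $n-2$ forms $(x_i-x_1)(x_i-x_2)$ with $i\ge3$. They remain independent on setting $x_1=x_2$. They therefore span $L$, and $L\cap K_{12}=0$. This contradicts terminality. ∎

## Appendix C. Proof of Theorem 4.3

We start with the maximal-determinant argument used to construct Auerbach bases. The functionals $M\mapsto\mathbf 1_S^\top M\mathbf 1_{S'}$ span the dual of $L$. Choose $s$ of them, $\phi_1,\dots,\phi_s$, with the largest absolute determinant in a fixed basis. By Cramer's rule, every other one is a combination of these with coefficients in $[-1,1]$. Hence $\|M\|_\square\le s\max_k|\phi_k(M)|$ on $L$.

The $2s$ chosen vertex sets generate a partition $J_0$ into $n_0\le4^s$ cells, and
$$\|J_0MJ_0^\top\|_\square\ge\|M\|_\square/s\qquad(M\in L).$$

For an $s$-dimensional space $U$ of $n_0\times n_0$ matrices, symmetric in the undirected case, define
$$\psi(U)=\max_{J_1}\ \min_{M\in U,\ \|M\|_\square=1}\|J_1MJ_1^\top\|_\square ,$$
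where $J_1$ ranges over contractions to at most $m_r$ vertices. This function is continuous on a compact Grassmannian, and it is positive by Appendices A and B. It therefore has a positive lower bound $c$, valid for all $n_0\le4^s$. Take $J_1$ optimal for $U=J_0LJ_0^\top$, and put $J=J_1J_0$ and $c_r=c/s$. ∎

## Appendix D. Proof of Theorem 4.4

### D.1 Lower bounds

Example 3 gives $m(r,d)\ge r+d-1$. This implies the other lower bound when $r\le3$.

For $r\ge4$, let $g$ be the largest integer with $\binom g2\le r-1$. Then $g\ge\max(3,\sqrt r)$. Take $g$ disjoint groups of $h=\lfloor(d+1)/2\rfloor$ vertices, and note that $gh\ge d+1$. For every two groups, choose a set $S$ of $d+1$ vertices containing both, and take the wedge product of a basis of $R_S$.

These arrays span a terminal space of dimension at most $r-1$ on $gh\ge\frac12d\sqrt r$ vertices. Realize this space by motifs. If there are fewer than $r$, add motifs concentrated on new vertices. A faithful contraction must still separate the original $gh$ vertices.

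### D.2 Three lemmas

**Lemma D.1.** *Let $U$ be a space of arrays.*

(a) *For fixed $i$, at most $d\dim U$ vertices $j$ satisfy $U\cap K_{ij}\ne0$.*

(b) *If $q\in K_{ijk}$ for more than $d$ vertices $k\notin\{i,j\}$, then $q\in K_{ij}$.*

(c) *If $\dim U\le3$, there is a set $Z$ of at most $9d$ vertices such that merging any triple with at most one vertex in $Z$ is injective on $U$.*

*Proof.* Part (a) is Lemma A.1 for a star. For (b), merge $i$ and $j$, and apply (a) to the span of the image of $q$.

For (c), choose triples $C$ with $U\cap K_C\ne0$ for as long as possible, each meeting the union of its predecessors in at most one vertex. A nonzero vector of $R_C$ has at least two nonzero coordinates, so the sum of these spaces $R_C$ is direct. By Lemma A.1, at most $3d$ triples are chosen. Let $Z$ be their union. ∎

Call a family of arrays $(p_i)_{i\in A}$, indexed by a vertex set $A$, *compatible* if $p_i-p_j\in K_{ij}$ for all distinct $i,j\in A$. This is a tensor version of the condition that defines generalized splines (cf. Gilbert, Tymoczko and Viel, 2016). Any contraction carries a compatible family to a well-defined compatible family on the image of $A$.

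**Lemma D.2.** *The differences of a nonconstant compatible family on $A$ span at least $|A|-d$ dimensions.*

*Proof.* We induct on $|A|$. Suppose some pair with $p_i\ne p_j$ can be merged so that the family stays nonconstant. This reduces $|A|$ by one and the dimension by at least one, so induction applies.

Otherwise, a fixed nonzero difference lies in $K_{ij}$ whenever $p_i\ne p_j$. These pairs form a connected complete multipartite graph on $A$. Lemma A.1, applied to a spanning tree, gives $|A|-1\le d$. The dimension is at least $1\ge|A|-d$. ∎

Suppose we merge sets $C_1,\dots,C_u$ in turn, and $U_t\subset L\cap K_{C_t}$. Say that $U_t$ *survives* if the first $t-1$ merges are injective on it. Its image is killed by merge $t$. So, if $L^{(u)}$ is the final image of $L$, then
$$\dim L\ge\dim L^{(u)}+\sum_{t:\ U_t\text{ survives}}\dim U_t. \tag{2}$$

**Lemma D.3.** *For each triple $C$, let $U_C\subset L\cap K_C$ have dimension at most 3. Let $\mu$ be the average of these dimensions. For every integer $1\le u<n/2$,*
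$$\dim L\ge u\mu\left(1-\frac{243\,d^2(u-1)}{(n-2u)^2}\right).$$

*Proof.* Initially all vertices are active. At each of $u$ steps, choose a uniformly random ordered triple of distinct active vertices, merge their super-vertices, and deactivate the first two. Each super-vertex always contains exactly one active vertex. By symmetry, the triple $C_t$ chosen at step $t$ is uniform among all triples.

Condition on $C_t=C$. All earlier histories that leave $C$ active are equally likely, and the number of options at each step does not depend on the history. So at each earlier step, the first two vertices are drawn uniformly from the active vertices outside $C$, and the third from the remaining active vertices. Each draw has at least $n-2u$ options.

Apply Lemma D.1(c) to the current image of $U_C$. The step can fail to be injective on it only if two draws fall in $Z$. This has conditional probability at most $3(9d)^2/(n-2u)^2$. Sum over the at most $u-1$ earlier steps, and take expectations in (2). ∎

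### D.3 Upper bounds

Let $L$ be terminal. Choose $0\ne q_{ij}=q_{ji}\in L\cap K_{ij}$ for every pair, and put $U_{ijk}=\operatorname{span}(q_{ij},q_{ik},q_{jk})$. Then $\mu\ge1$. For $n\ge4$, Lemma D.3 with
$$u=\min\bigl\{\lfloor n/4\rfloor,\ \lceil n^2/(1944d^2)\rceil\bigr\}$$
gives $\dim L\ge u/2$. This proves $m(r,d)\le C_1(r+d\sqrt r)$.

**Proposition D.4.** *There is an absolute constant $C_0$ such that every terminal space on $n\ge C_0d^2$ vertices has dimension at least $n-d$.*

This finishes the proof of the theorem. If $r\ge C_0d^2$, a terminal family has either $n<C_0d^2\le r$ or $n\le r-1+d$.

*Proof.* Otherwise there is a sequence of terminal spaces with $n/d^2\to\infty$ and $\dim L<n-d$. All asymptotic notation refers to this sequence, and implied constants are absolute. We build a compatible family in $L$ on almost all vertices. We then show that the omitted vertices contribute enough extra dimensions to give $\dim L\ge n-d$.

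*Step 1: almost all triangles have dimension two.* Apply Lemma D.3 with $u=\lfloor(1-\varepsilon)n/2\rfloor$, where $\varepsilon>0$ is fixed and arbitrarily small. It gives $\mu\le2+o(1)$.

By Lemma D.1(a), for random distinct $a,b,i,j$, the arrays $q_{ab},q_{ai},q_{aj}$ are independent with probability $1-O(d/n)$. In particular, $\dim U_C\ge2$ for all but an $o(1)$ fraction of triples. Together with the bound on $\mu$, this gives $\dim U_C=2$ for all but an $o(1)$ fraction.

Call a set of four vertices *regular* if each of its four triples has dimension two and, at each of its vertices, the three incident arrays are independent. All but an $o(1)$ fraction of four-sets are regular.

*Step 2: a compatible family.* By averaging, fix $a,b$ such that $\{a,b,i,j\}$ is regular for all but $o(n^2)$ pairs $\{i,j\}$. Let $\Gamma$ be the graph of the pairs for which it is regular. For each non-isolated vertex $i$ of $\Gamma$, there is a unique decomposition
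$$q_{ab}=p_i+(q_{ab}-p_i),\qquad p_i\in\mathbb Rq_{ai},\quad q_{ab}-p_i\in\mathbb Rq_{bi},$$
and both summands are nonzero. If $ij$ is an edge of $\Gamma$, then $q_{ab},p_i,p_j$ are independent, and
$$q_{ij}\in\operatorname{span}(p_i,p_j)\cap\operatorname{span}(q_{ab}-p_i,\ q_{ab}-p_j)=\mathbb R(p_i-p_j).$$
Thus $0\ne p_i-p_j\in K_{ij}$.

Let $A_0$ be the set of vertices of degree at least $2n/3$ in $\Gamma$. Then $|A_0|=n-o(n)$. Any two vertices $i,j\in A_0$ have at least $n/3>d$ common neighbors $k$, and for each of these
$$p_i-p_j=(p_i-p_k)+(p_k-p_j)\in K_{ijk}.$$
By Lemma D.1(b), the family is compatible on $A_0$. It is nonconstant because $A_0$ contains an edge of $\Gamma$.

Extend it to a compatible family in $L$ on a maximal set $A\supset A_0$. Let $B$ be the complement of $A$, and put $\beta=|B|=o(n)$. If $\beta=0$, Lemma D.2 gives $\dim L\ge n-d$. We may therefore assume $\beta\ge1$.

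*Step 3: triangles through an omitted vertex.* For $v\in B$ and distinct $i,j\in A$, put
$$V_{vij}=\operatorname{span}(q_{vi},\ q_{vj},\ p_i-p_j)\subset L\cap K_{vij}.$$
We claim that $\dim V_{vij}=3$ for all but $o(n^2)$ pairs $i,j$, uniformly in $v$.

Fix $v$, and consider the affine lines $D_i=p_i+\mathbb Rq_{vi}$ in $L$. No point $z$ lies on $D_k$ for $d+1$ indices $k$. Indeed, suppose it did. For each of these indices, $z-p_k\in K_{vk}$. For any other $j\in A$, we would have $z-p_j\in K_{vjk}$ for all $d+1$ indices, and hence $z-p_j\in K_{vj}$ by Lemma D.1(b). Setting $p_v=z$ would then contradict the maximality of $A$.

Join distinct $i,j\in A$ when $D_i$ and $D_j$ meet. Suppose $D_i\ne D_{i'}$, and let $j$ be a common neighbor of $i$ and $i'$. There are two cases.

- The line $D_j$ passes through a common point of $D_i$ and $D_{i'}$. There is at most one such point, so there are at most $d$ such $j$.
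- The line $D_j$ meets them at distinct points. Then $q_{vj}\in V_{vii'}$, and by Lemma D.1(a) there are at most $3d$ such $j$.

Also, at most $dn$ ordered pairs $(i,i')$ have $D_i=D_{i'}$, including those with $i=i'$. Counting common neighbors gives $\sum_j\deg(j)^2\le5dn^2$. By Cauchy–Schwarz, at most $\sqrt{5d}\,n^{3/2}=o(n^2)$ pairs are joined.

If $\dim V_{vij}<3$, then either $i$ and $j$ are joined, or $q_{vi}$ and $q_{vj}$ are proportional. By Lemma D.1(a), the latter occurs for at most $dn$ pairs. This proves the claim.

*Step 4: counting the extra dimensions.* Put $u=\lceil3\beta/4\rceil$. Sample $v_1,\dots,v_u$ from $B$, and independently $i_1,j_1,\dots,i_u,j_u$ from $A$, uniformly without replacement. Merge the disjoint triples $C_t=\{v_t,i_t,j_t\}$ in turn, and take $U_t=V_{v_ti_tj_t}$ in (2).

Condition on $C_t$ and on the history before an earlier step. At that step, the vertex from $B$ is uniform among at least $\beta-u+1>\beta/4$ options. Each vertex from $A$ is uniform among at least $n/2$ options. By Lemma D.1(c), the step fails to be injective on the current image of $U_t$ with probability at most
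$$2\cdot\frac{36d}\beta\cdot\frac{18d}n+\left(\frac{18d}n\right)^2 .$$
The sum over at most $\beta$ steps is $O(d^2/n)=o(1)$. With Step 3, this shows that each $U_t$ has dimension three and survives with probability $1-o(1)$, uniformly in $t$. The same estimate, without conditioning on $C_t$, shows that a fixed nonzero difference $p_i-p_j$ stays nonzero through all $u$ merges with probability $1-o(1)$.

By Markov's inequality, there is an outcome in which at least $0.9u$ of the $U_t$ have dimension three and survive, and in which the contracted family is nonconstant. That family lies in $L^{(u)}$ and is compatible on $|A|-u$ vertices. By (2) and Lemma D.2,
$$\dim L\ge(|A|-u-d)+2.7u\ge|A|+\beta-d=n-d .$$
This is the required contradiction. ∎

## Appendix E. Algorithm Listing

**Algorithm 1** (Greedy contraction). The input is a basis of the span of the motifs. When $H$ has rank $r$, such a basis can be chosen among the mean graphs.

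1. Test pairs of current vertices until one is found whose merge leaves the $r$ arrays independent.
2. If one is found, merge it and return to line 1. Otherwise, output the current partition.

For graphs, Theorem 4.1(a) shows that line 1 makes at most $\binom{r+1}2+1$ tests. The algorithm therefore uses $O(nr^2)$ rank computations.

## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 3099–3132.

Bondy, J. A. (1972). Induced subsets. *Journal of Combinatorial Theory, Series B* 12, 201–202.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19, 175–220.

Gilbert, S., Tymoczko, J. and Viel, S. (2016). Generalized splines on arbitrary graphs. *Pacific Journal of Mathematics* 281, 333–364.

Kasahara, H. and Shimotsu, K. (2014). Non-parametric identification and estimation of the number of components in multivariate mixtures. *Journal of the Royal Statistical Society, Series B* 76, 97–111.

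Kingman, J. F. C. (1982). The coalescent. *Stochastic Processes and their Applications* 13, 235–248.

Kwon, C. and Mbakop, E. (2021). Estimation of the number of components of nonparametric multivariate finite mixture models. *Annals of Statistics* 49. arXiv:1908.03656.

Lee, N., Priebe, C., Park, Y., Wang, I-J. and Rosen, M. (2014). Techniques for clustering interaction data as a collection of graphs. arXiv:1406.6319.

Levin, E. and Chandrasekaran, V. (2025). Limits of weighted graphs via random quotients. arXiv:2512.23149.

Loukas, A. (2019). Graph reduction with spectral and cut guarantees. *Journal of Machine Learning Research* 20. arXiv:1808.10650.
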